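# Entropy-Lossless Submodular Maximization and Applications to Provable Inference over Matroids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Z(\beta)=\mathbb E_{B\sim\mu}\,e^{\beta F(B)}$, where $F$ is monotone submodular and the prior $\mu$ is strongly log-concave. For instance, $\mu$ may be the uniform distribution on the bases of any matroid, tilted by arbitrary external fields. Estimating $Z(1)$ is NP-hard even within exponential factors.

We show that it can be approximated *in temperature*: a polynomial-time algorithm returns a number between $Z(1/2)$ and $Z(1)$, up to a factor $1\pm\varepsilon$. The underlying sampler keeps half of the energy of any competing distribution and *all* of its entropy. The main tool is a Loomis–Whitney inequality for strongly log-concave distributions. For strongly Rayleigh priors, and for coverage energies under every strongly log-concave prior, a second algorithm replaces $1/2$ by the optimal constant $1-1/e$.

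## 1 Introduction

Suppose that you must switch on $k$ out of $n$ sensors every day. The measurements have to be linearly independent, so the feasible choices are the bases of a matroid. A submodular function $F(B)$ scores each choice. You want high scores, but you also want the choice to be varied and hard to predict. The best compromise between expected score and entropy is the Gibbs distribution $p(B)\propto e^{F(B)}$. The value of that compromise is the log-partition function.

Each half of this task is well understood. The score alone can be maximized within a factor $1/2$ by the greedy algorithm [19], and within $1-1/e$ by continuous greedy [10]. The entropy alone can be maximized to arbitrary precision, because the bases of every matroid can be sampled and approximately counted [3].

Existing guarantees for the combined task are much coarser. Bian, Buhmann and Krause [5] find a mean field solution with half of the best evidence lower bound (ELBO) in unconstrained models. Djolonga, Jegelka and Krause [14] approximate the log-partition function within a factor $e/(e-1)$ for coverage and facility location energies on matroid bases. In both results the factor multiplies the entropy as well as the energy. These guarantees therefore allow an exponential error in the partition function even when $F$ is almost zero.

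This paper shows that the loss can be confined to the energy, for every matroid and every monotone submodular function. The guarantee contains both a constant-factor approximation for submodular maximization and an approximation scheme for counting bases.

**Typical Application Domains.** The setting includes diversity and summarization models with quota, spanning tree or linear independence constraints. It also includes fixed-size determinantal point processes reweighted by a submodular score. Since external fields are arbitrary, it covers non-monotone models such as FLID, the facility location diversity model used in [5].

**Contributions.**

1. We give a sampler that loses a factor $2$ in temperature and nothing else, for all monotone submodular energies and all strongly log-concave priors (Theorem 1). To our knowledge, no constant factor was known for general matroids.
2. We prove a functional Loomis–Whitney inequality for these priors (Lemma 1). It plays the role of basis exchange at positive temperature.
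3. We obtain the factor $1-1/e$ when the prior is strongly Rayleigh or the energy is a coverage function (Theorem 2). This factor is optimal (Proposition 1).

In full generality we do not determine the best factor. It lies between $1/2$ and $1-1/e$.

### 1.1 Problem Statement and Related Work

**Notation.** The ground set is $V=[n]$. We write $S+a$ and $S-a$ for insertion and deletion, and $F(T\mid S)=F(S\cup T)-F(S)$. For vectors, $\theta(S)=\sum_{i\in S}\theta_i$ and $z^S=\prod_{i\in S}z_i$.

Let $\nu$ be a distribution on the $k$-subsets of $V$.

- Its *marginals* are $x_a=\Pr_\nu[a\in B]$.
- Its *tilt* by $\theta\in\mathbb R^V$ is the distribution proportional to $\nu(B)e^{\theta(B)}$.
- $\nu^S$ is the law of $B\setminus S$ given $S\subseteq B$, and $\nu^a=\nu^{\{a\}}$.
- $\nu^\downarrow$ is the law of $B$ after a uniformly random element is deleted.

We call $\nu$ *strongly log-concave* (SLC) if $g_\nu(z)=\sum_B\nu(B)z^B$ and all its nonzero partial derivatives of every order are log-concave on the positive orthant. By definition, the class is closed under tilting and under $\nu\mapsto\nu^S$. The support of an SLC distribution is the set of bases of a matroid, and the uniform distribution on the bases of any matroid is SLC [2, 7].

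We call $\nu$ *strongly Rayleigh* if $g_\nu$ is real stable. Such distributions are SLC, closed under tilting, and negatively associated [6, 7].

Throughout, $\mu$ is an SLC distribution on $k$-subsets, and $F$ is monotone submodular with $F(\emptyset)=0$. The input consists of an oracle for $F$, an oracle for $\mu$ up to normalization, and one basis. The number $\Gamma\ge1$ is a given upper bound on $F(V)$ and on $\log(1/\mu(B))$ for all bases $B$. The problem with *temperature factor* $\alpha$ is to compute $L$ such that

$$\log Z(\alpha)-\varepsilon\ \le\ L\ \le\ \log Z(1)+\varepsilon,\qquad Z(\beta)=\sum_B\mu(B)e^{\beta F(B)}. \tag{P}$$

"Polynomial time" means randomized time polynomial in $n$, $\Gamma$ and $1/\varepsilon$, with success probability at least $3/4$.

We use the Gibbs variational principle,

$$\log\mathbb E_\nu e^{h}=\max_q\big\{\mathbb E_q h-\mathrm{KL}(q\|\nu)\big\}, \tag{1}$$

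in which the maximizer is $q\propto\nu e^h$. We also use two published results.

**Fact 1** (Cryan, Guo and Mousa [13, Lemma 11]). If $\nu$ is SLC on $k$-subsets and $k\ge2$, then every distribution $q$ on its support satisfies
$$\mathrm{KL}(q^\downarrow\|\nu^\downarrow)\le\tfrac{k-1}{k}\,\mathrm{KL}(q\|\nu).$$

**Fact 2** (Anari, Liu, Oveis Gharan and Vinzant [3], with the reduction of [21]). Suppose that an SLC distribution $\nu$ is given by unnormalized weights and one basis. One can sample from it within total variation distance $\eta$, and estimate the total weight within a factor $1\pm\eta$ with failure probability $\eta$. The time is polynomial in $n$, $1/\eta$ and $\log(1/\nu_{\min})$, where $\nu_{\min}$ is the least positive probability.

**Background & Related Work.** Variational inference for probabilistic submodular models was introduced in [15]. The closest guarantees to ours are those of [5, 14] described above. Li and Risteski [22] study approximate maximum entropy principles for Ising models, with a constant-factor loss in entropy. For log-*super*modular models, Liu and Yin [23] approximate the partition function in time $\exp(\tilde O(n^{1/3}))$.

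Maximizing a submodular function plus a linear or concave term, with the loss falling on the submodular part, is the subject of [18, 24]. Our second algorithm combines the distorted objective of Feldman [18] with the Poisson extension used in [10, 16]. Such methods produce a vector of marginals. The difficulty is to round it while keeping both energy and entropy. Swap rounding [11] keeps the energy, and maximum entropy rounding keeps the entropy. Under negative association the latter does both, but general matroids have positively correlated elements [25]; see Appendix A.

Our first algorithm avoids rounding. It is a positive-temperature form of Residual Random Greedy [9], whose ratio $1/2$ for monotone functions is analyzed in [8]. Lemma 1 comes from applying Fact 1 to a well-chosen tilt. Optimizing over tilts is a familiar device in work on capacity and entropic independence [1, 2]. Huh, Michałek, Wang and Xiao [20] recently proved inequalities of Loomis–Whitney type for volume polynomials, with applications to realizable matroids. Lemma 1 concerns arbitrary test functions and all SLC distributions.

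## 2 Applications to Variational Inference

By (1), every distribution $q$ gives the lower bound

$$\mathrm{ELBO}(q):=\mathbb E_qF-\mathrm{KL}(q\|\mu)\ \le\ \log Z(1).$$

We construct an efficiently samplable $q$ with $\mathrm{ELBO}(q)\ge\log Z(1/2)$. The benchmark is thus a true log-partition function, whereas in [5] it is the best fully factorized ELBO.

**Matroid constraints.** Take $\mu$ uniform on the bases of a matroid. Fact 2 estimates the number of bases, so (P) yields a number between $\sum_Be^{\alpha F(B)}$ and $\sum_Be^{F(B)}$, up to a factor $1\pm O(\varepsilon)$. Since
$$\sum_Be^{\alpha F(B)}\ge\Big(\sum_Be^{F(B)}\Big)^{\alpha},$$
this is in particular an $\alpha$-approximation of the log-partition function, up to additive $O(\varepsilon)$. Theorem 2(b) therefore strengthens the guarantee of [14], and it does so for all matroids.

Independent sets can be treated in the same way. Pad each independent set to size $n$ with a uniformly random subset of $n$ dummy elements, which $F$ ignores. The resulting prior is SLC [4, 7].

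**Non-monotone energies.** Every submodular function $F_0$ can be written as
$$F_0(S)=F_0(\emptyset)+\ell(S)+F(S),\qquad \ell_i=F_0(i\mid V-i),$$
with $F$ monotone submodular. The modular part $\ell$ is absorbed into the prior as a tilt. It incurs no loss, whatever its signs, and the temperature factor applies only to $F$. For FLID one may take $F$ to be the facility location term.

**Unconstrained models.** Add an element $\bar i$, ignored by $F$, for each item $i$, and require exactly one of $i,\bar i$. A product prior becomes a strongly Rayleigh distribution on $n$-subsets. Its tilts are exactly the mean field distributions with full support, and Theorem 2(a) applies.

## 3 Algorithms That Lose No Entropy

Problem (P) inherits the hardness of maximization. The proof of the next statement is in Appendix B.1.

**Proposition 1.** Fix $\alpha\in(1-1/e,1]$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, (P) cannot be solved in polynomial time. This holds even if $\varepsilon=n$, $\mu$ is uniform on all $k$-subsets, and $F$ is an explicit coverage function.

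### 3.1 Temperature Factor 1/2 for Every Strongly Log-Concave Prior

> **Algorithm 1:** `Soft-ResidualGreedy`$(F,\mu,\lambda)$
>
> 1. Set $S\leftarrow\emptyset$.
> 2. For $t=1,\dots,k$:
>    - Set $w_a\leftarrow\lambda F(a\mid S)$ for all $a\notin S$.
>    - Let $\nu_S$ be the tilt of $\mu^S$ by $w$, and let $x^{(t)}$ be its marginals.
>    - Draw $T\sim\nu_S$ and a uniformly random $a_t\in T$.
>    - Set $S\leftarrow S+a_t$.
> 3. Output the basis $B=S$ and its *cost* $C=\sum_{t=1}^k\log x^{(t)}_{a_t}-\log\mu(B)$.

Each round replaces the energy by its modular upper bound at $S$ and samples a completion of $S$ from the resulting model. Only one element of the completion is kept, and the bound is then recomputed.

**Theorem 1.** Let $\lambda\ge0$, and let $q$ be the law of the basis returned by Algorithm 1. Then $\mathrm{KL}(q\|\mu)\le\mathbb E\,C$, and

$$\log Z(\lambda)\ \le\ 2\lambda\,\mathbb E F(B)-\mathbb E\,C\ \le\ \log Z(2\lambda). \tag{2}$$

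In particular, $\lambda=1/2$ gives $\mathrm{ELBO}(q)\ge\log Z(1/2)$, and (P) with $\alpha=1/2$ can be solved in polynomial time.

Taking $\lambda=1$ instead gives a computable interval at the original temperature:
$$\mathbb EF(B)-\mathbb E\,C\ \le\ \log Z(1)\ \le\ 2\,\mathbb EF(B)-\mathbb E\,C.$$
Such intervals also bound the posterior agreement score of [5] from both sides, since that score is a signed sum of three log-partition functions.

**Proof Sketch.** At zero temperature, one follows an optimal basis through the run and removes one of its elements whenever the algorithm inserts one. Here the competitor is a whole distribution. Exchanging elements separately in each of its bases could map many bases to the same set and destroy entropy. The following inequality controls this effect.

**Lemma 1** (Loomis–Whitney inequality for SLC distributions). Let $\nu$ be SLC on $k$-subsets, with $k\ge2$ and marginals $x$. Every positive function $\varphi$ on $(k-1)$-subsets satisfies

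$$\Big(\mathbb E_{B\sim\nu}\prod_{b\in B}\varphi(B-b)^{\frac1{k-1}}\Big)^{k-1}\ \le\ \prod_{a:\,x_a>0}\big(\mathbb E_{\nu^a}\varphi\big)^{x_a}.$$

If $\nu$ picks one element independently from each of $k$ blocks, this is the classical functional Loomis–Whitney inequality.

We apply the lemma to the factor by which the modular bound overestimates the true weights. This controls the potential
$$\Psi(S)=\log\sum_{B\supseteq S}\mu(B)e^{\lambda F(B)}.$$

**Lemma 2.** Let $S$ be contained in a basis, let $r=k-|S|\ge1$, and let $x$ be the marginals of $\nu_S$. Then

$$\sum_{a:\,x_a>0}\frac{x_a}{r}\Big[\Psi(S+a)+\lambda F(a\mid S)-\log x_a\Big]\ \ge\ \Psi(S).$$

Summing over the rounds gives the first inequality in (2). The full proofs are in Appendix B.2.

By varying $\lambda$, one can meet any prescribed entropy budget.

**Corollary 1.** Given $d\ge0$, one can find in polynomial time a mixture $q$ of runs of Algorithm 1 such that
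$$\mathrm{KL}(q\|\mu)\le d+\varepsilon,\qquad \mathbb E_qF\ \ge\ \tfrac12\max\{\mathbb E_pF:\mathrm{KL}(p\|\mu)\le d\}-\varepsilon.$$

For example, suppose that a matroid has at least $M$ bases of value at least $\tau$. Then one can efficiently sample bases with expected value at least $\tau/2-\varepsilon$ and entropy at least $\log M-\varepsilon$.

### 3.2 Reaching the Optimal Factor

For $y\in\mathbb R_{\ge0}^V$, let $R_y$ contain each $i$ independently with probability $1-e^{-y_i}$. The *Poisson extension* of $F$ is $\Phi(y)=\mathbb EF(R_y)$.

> **Algorithm 2:** `Soft-ContinuousGreedy`$(F,\mu,N,\eta)$
>
> 1. Set $y^0\leftarrow0$ and $\delta\leftarrow1/N$.
> 2. For $j=0,\dots,N-1$:
>    - Set $c_j\leftarrow(1-\delta)^{N-1-j}$.
>    - Find $\theta^j$ with $\|\theta^j-c_j\nabla\Phi(y^j)\|_\infty\le\eta$.
>    - Let $\nu_j$ be the tilt of $\mu$ by $\theta^j$, and let $x^j$ be its marginals.
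>    - Set $y^{j+1}\leftarrow y^j+\delta x^j$.
> 3. Output $P=\Phi(y^N)-\delta\sum_j\mathrm{KL}(\nu_j\|\mu)$.

A *coverage function* is a nonnegative combination of functions $S\mapsto\mathbf 1[S\cap T\ne\emptyset]$. Set cover and facility location objectives have this form.

**Theorem 2.** Let $N=\lceil2k^2\Gamma/\varepsilon\rceil$ and $\eta=\varepsilon/(8k)$. Then $P\ge\log Z(1-1/e)-\varepsilon/2$. Suppose in addition that

- **(a)** $\mu$ is strongly Rayleigh, or
- **(b)** $F$ is a coverage function.

Then there is a tilt $\nu$ of $\mu$ with marginals $y^N$, and $P\le\mathrm{ELBO}(\nu)\le\log Z(1)$. In these cases (P) with $\alpha=1-1/e$ can be solved in polynomial time.

If $\mu$ is any tilt of the uniform distribution on the bases of a matroid, then $P\le\log Z(1)+k$ without either assumption.

The proof is in Appendix C.

## 4 Efficient Methods for Evaluating the Bounds

### 4.1 Algorithm 1

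Each $\nu_S$ is SLC. Since $0\le w(T)\le\lambda k\Gamma$, its positive probabilities are at least $e^{-(1+\lambda k)\Gamma}$. The completion drawn in one round supplies a starting basis for the next. Fact 2 therefore implements every draw with inverse-polynomial total variation error, for polynomially bounded $\lambda$.

The marginal $x^{(t)}_{a_t}$ is a ratio of two total weights, one over the bases containing $S+a_t$ and one over those containing $S$. The drawn completion supplies a starting basis for both. Fact 2 estimates this ratio, and also the normalizing constant of $\mu$. Hence $C$ can be computed to inverse-polynomial additive error.

Finally, $0\le F(B)\le\Gamma$ and $-k(1+\lambda k)\Gamma\le C\le\Gamma$. By Hoeffding's inequality, polynomially many runs estimate $\mathbb EF(B)$ and $\mathbb E\,C$ to inverse-polynomial accuracy. We choose the accuracy in Fact 2 so that, with high probability, all draws agree with exact draws under a coupling and all estimates succeed.

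### 4.2 Algorithm 2

Differentiating the Poisson extension gives

$$\partial_i\Phi(y)=\mathbb EF(i\mid R_y)\in[0,\Gamma],\qquad \partial_i\partial_j\Phi(y)=\mathbb E\big[F(i\mid R_y+j)-F(i\mid R_y)\big]\in[-\Gamma,0]. \tag{3}$$

So $\Phi$ and $\nabla\Phi$ have polynomial Lipschitz constants and can be estimated by sampling.

The vectors $y^j$ are determined by the earlier $\theta$'s and can be estimated by sampling from the earlier tilts. This suffices to find $\theta^j$ and to estimate $\Phi(y^N)$. Fact 2 also estimates
$$\mathrm{KL}(\nu_j\|\mu)=\theta^j\cdot x^j-\log\mathbb E_\mu e^{\theta^j(B)}.$$
Thus $P$ can be computed within $\varepsilon/2$ in polynomial time.

## 5 Conclusions

Submodular maximization and approximate counting can be carried out together over any matroid. The only price is a constant factor in temperature, while the entropy and the external fields are kept in full. We proved the factor $1/2$ in general, and the optimal factor $1-1/e$ for strongly Rayleigh priors or coverage energies.

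Whether $1-1/e$ can be reached in general remains open. For matroid priors, Theorem 2 reaches it at an additional cost of one nat per selected element.

# Appendix

## A The Multilinear Bound Can Fail on Matroids

Mean field inference evaluates the energy through the multilinear extension $f_{\rm mt}(x)$, the expectation of $F$ under independent sampling with marginals $x$. Its natural analogue here is $f_{\rm mt}(x)-\mathrm{KL}(\nu\|\mu)$, where $\nu$ is a tilt with marginals $x$. This need not be a lower bound on the log-partition function.

Let $\mu$ be uniform on the bases of a matroid with two positively correlated elements $i,j$ [25], and let $x$ be its marginals. Put $F(S)=\mathbf 1[S\cap\{i,j\}\neq\emptyset]$. Then
$$\mathbb E_\mu F=x_i+x_j-\Pr[i,j\in B]\ <\ x_i+x_j-x_ix_j=f_{\rm mt}(x).$$
Hence $\log Z(\beta)=\beta\,\mathbb E_\mu F+O(\beta^2)<\beta f_{\rm mt}(x)$ for small $\beta>0$. So the proposed bound fails for the energy $\beta F$ at $\nu=\mu$.

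## B Proofs for `Soft-ResidualGreedy`

### B.1 Hardness of Problem (P)

*Proof of Proposition 1.* Let $F_0$ be the objective of an unweighted maximum $k$-coverage instance, with optimum $\mathrm{OPT}\ge1$. Set $F=n^2F_0$, so that $\Gamma$ is polynomial in the input size. Since $\mu(B)\ge2^{-n}$,
$$\log Z(\alpha)\ge\alpha n^2\,\mathrm{OPT}-n,\qquad \log Z(1)\le n^2\,\mathrm{OPT}.$$
A solution $L$ of (P) with $\varepsilon=n$ therefore satisfies
$$(\alpha-3/n)\,\mathrm{OPT}\le(L-n)/n^2\le\mathrm{OPT}.$$
Estimating $\mathrm{OPT}$ within any fixed factor larger than $1-1/e$ is NP-hard [17]. ∎

### B.2 Detailed Proof of Theorem 1

*Proof of Lemma 1.*

**Step I: an arithmetic mean bound.** Let $\rho$ be any SLC distribution on $k$-subsets, and let $\chi$ be a positive function on $(k-1)$-subsets. Every distribution $q$ on $k$-subsets satisfies
$$\mathbb E_q\sum_{b\in B}\log\chi(B-b)=k\,\mathbb E_{q^\downarrow}\log\chi.$$
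Applying (1), then Fact 1, then (1) again, we get

$$\begin{aligned}
\log\mathbb E_\rho\prod_{b\in B}\chi(B-b)^{\frac1{k-1}}
&=\max_q\Big\{\tfrac k{k-1}\,\mathbb E_{q^\downarrow}\log\chi-\mathrm{KL}(q\|\rho)\Big\}\\
&\le\tfrac k{k-1}\max_q\Big\{\mathbb E_{q^\downarrow}\log\chi-\mathrm{KL}(q^\downarrow\|\rho^\downarrow)\Big\}\\
&\le\tfrac k{k-1}\log\mathbb E_{\rho^\downarrow}\chi .
\end{aligned}\tag{4}$$

**Step II: passing to the geometric mean.** Put $z_a=1/\mathbb E_{\nu^a}\varphi$ if $x_a>0$, and $z_a=1$ otherwise. Define
$$g=\mathbb E_\nu z^B,\qquad \rho(B)=\frac{\nu(B)z^B}{g},\qquad \chi(T)=\frac{\varphi(T)}{z^T}.$$
The distribution $\rho$ is a tilt of $\nu$, so it is SLC and (4) applies.

Let $A=\mathbb E_\nu\prod_{b\in B}\varphi(B-b)^{1/(k-1)}$. Each element of $B$ lies in exactly $k-1$ of the sets $B-b$, so $\prod_{b\in B}z^{B-b}=(z^B)^{k-1}$. Hence
$$\mathbb E_\rho\prod_{b\in B}\chi(B-b)^{\frac1{k-1}}=\frac Ag .$$
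Since $\sum_ax_a=k$, the expectation on the right of (4) is
$$\mathbb E_{\rho^\downarrow}\chi=\frac1{kg}\sum_B\nu(B)\sum_{a\in B}z_a\varphi(B-a)=\frac1{kg}\sum_{a:\,x_a>0}x_az_a\,\mathbb E_{\nu^a}\varphi=\frac1g .$$
Thus (4) reads $\log A-\log g\le-\frac k{k-1}\log g$, that is, $(k-1)\log A\le-\log g$.

Jensen's inequality gives $\log g\ge\mathbb E_\nu\log z^B=\sum_ax_a\log z_a$. Therefore
$$(k-1)\log A\ \le\ \sum_{a:\,x_a>0}x_a\log\mathbb E_{\nu^a}\varphi. \qquad ∎$$

*Proof of Lemma 2.* Write $\nu=\nu_S$ and $w_a=\lambda F(a\mid S)$. Then $\nu(T)=\mu(S\cup T)e^{w(T)}/W$ for a normalizing constant $W$, and $\nu$ is SLC on $r$-subsets. For every $T\subseteq V\setminus S$, of any size, define
$$\varphi(T)=\exp\big(\lambda F(T\mid S)-w(T)\big).$$
For $a\notin S\cup T$, monotonicity and submodularity give $0\le\lambda F(a\mid S\cup T)\le w_a$. Equivalently,

$$e^{-w_a}\varphi(T)\ \le\ \varphi(T+a)\ \le\ \varphi(T). \tag{5}$$

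Let $c=\log W+\lambda F(S)$. For $|T|=r$ we have $\mu(S\cup T)e^{\lambda F(S\cup T)}=e^c\,\nu(T)\varphi(T)$. Summing over all such $T$ gives

$$\Psi(S)=c+\log\mathbb E_\nu\varphi. \tag{6}$$

Summing only over those $T$ that contain $a$, and using the left side of (5), gives

$$\Psi(S+a)=c+\log x_a+\log\mathbb E_{T\sim\nu^a}\varphi(T+a)\ \ge\ c+\log x_a-w_a+\log\mathbb E_{\nu^a}\varphi. \tag{7}$$

The weights $x_a/r$ sum to one. By (6) and (7), it remains to show that

$$\sum_{a:\,x_a>0}\frac{x_a}r\log\mathbb E_{\nu^a}\varphi\ \ge\ \log\mathbb E_\nu\varphi. \tag{8}$$

If $r=1$, the left side is $\log\varphi(\emptyset)=0$, and the right side is at most $0$ by (5).

If $r\ge2$, we apply in turn Lemma 1, the right side of (5), and Jensen's inequality:

$$\begin{aligned}
\sum_{a:\,x_a>0}\frac{x_a}r\log\mathbb E_{\nu^a}\varphi
&\ge\frac{r-1}r\log\mathbb E_{T\sim\nu}\prod_{b\in T}\varphi(T-b)^{\frac1{r-1}}\\
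&\ge\frac{r-1}r\log\mathbb E_\nu\,\varphi^{\frac r{r-1}}\\
&\ge\log\mathbb E_\nu\varphi .
\end{aligned}$$

This proves (8). ∎

*Proof of Theorem 1.* Let $S_t=\{a_1,\dots,a_t\}$. Given the past, round $t$ selects $a$ with probability $x^{(t)}_a/(k-t+1)$. Lemma 2 therefore gives
$$\mathbb E\Big[\Psi(S_t)+\lambda F(a_t\mid S_{t-1})-\log x^{(t)}_{a_t}\Big]\ \ge\ \mathbb E\,\Psi(S_{t-1}).$$
We sum this over $t$. The marginal gains add up to $F(B)$. The endpoint values of the potential are
$$\Psi(\emptyset)=\log Z(\lambda),\qquad \Psi(B)=\log\mu(B)+\lambda F(B).$$
We obtain $2\lambda\,\mathbb EF(B)-\mathbb E\,C\ge\log Z(\lambda)$, which is the first inequality in (2).

The algorithm produces the sequence $(a_1,\dots,a_k)$ with probability $\frac1{k!}\prod_tx^{(t)}_{a_t}$. A uniformly ordered sample from $\mu$ equals that sequence with probability $\mu(B)/k!$. So $C$ is the log-likelihood ratio of these two laws, and $\mathbb E\,C$ is their divergence. Forgetting the order cannot increase the divergence, hence $\mathrm{KL}(q\|\mu)\le\mathbb E\,C$.

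The second inequality in (2) now follows from (1) with $h=2\lambda F$. For $\lambda=1/2$ we conclude that
$$\log Z(1/2)\le\mathbb EF(B)-\mathbb E\,C\le\mathrm{ELBO}(q)\le\log Z(1).$$
Section 4.1 estimates $\mathbb EF(B)-\mathbb E\,C$ within $\varepsilon$ in polynomial time. ∎

### B.3 Proof of Corollary 1

Every distribution on the bases has divergence at most $\Gamma$ from $\mu$, so we may assume $d\le\Gamma$. Let $v$ be the maximum in the statement, and let $m=\lceil12\Gamma/\varepsilon\rceil$.

For $s\in\{0,1/m,\dots,1-1/m\}$, run Algorithm 1 with $\lambda=s/(1-s)\le m$, and put
$$X_s=2\,\mathbb EF(B)\in[0,2\Gamma],\qquad D_s=\mathbb E\,C\in[0,\Gamma].$$
Theorem 1 and (1) give $\lambda X_s-D_s\ge\log Z(\lambda)\ge\lambda v-d$. Equivalently,
$$s(X_s-v)+(1-s)(d-D_s)\ge0.$$
Every $u\in[0,1]$ is within $1/m$ of a grid point $s$. For that point,
$$u(X_s-v)+(1-u)(d-D_s)\ge-3\Gamma/m\ge-\varepsilon/4.$$
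By the minimax theorem, some mixture of grid points has average $X$ at least $v-\varepsilon/4$ and average $D$ at most $d+\varepsilon/4$.

Estimate all $X_s$ and $D_s$ within $\varepsilon/4$. By linear programming, find the mixture that maximizes the estimated average $X$ subject to an estimated average $D$ of at most $d+\varepsilon/2$. Its true averages satisfy $X\ge v-\varepsilon$ and $D\le d+\varepsilon$.

Finally, $\mathrm{KL}(\cdot\|\mu)$ is convex, and by Theorem 1 each run has divergence at most $D_s$. So the mixture has divergence at most $d+\varepsilon$. ∎

## C Proofs for `Soft-ContinuousGreedy`

*Proof of Theorem 2.*

**Step I: the lower bound on $P$.** For all sets $B$ and $R$, monotonicity and submodularity give $F(B)\le F(R)+\sum_{i\in B}F(i\mid R)$. Averaging over $R=R_y$ and using (3), we get

$$F(B)\le\Phi(y)+\sum_{i\in B}\partial_i\Phi(y). \tag{9}$$

Fix any distribution $p$ on the bases. By (1), $\nu_j$ maximizes $\mathbb E_q\theta^j(B)-\mathrm{KL}(q\|\mu)$ over $q$. Compare $\nu_j$ with $p$, replace $\theta^j$ by $c_j\nabla\Phi(y^j)$ on both sides, and apply (9). This gives

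$$c_j\nabla\Phi(y^j)\cdot x^j-\mathrm{KL}(\nu_j\|\mu)\ \ge\ c_j\big(\mathbb E_pF-\Phi(y^j)\big)-\mathrm{KL}(p\|\mu)-2k\eta. \tag{10}$$

Since $\|x^j\|_1=k$, Taylor's theorem and (3) give
$$\Phi(y^{j+1})\ge\Phi(y^j)+\delta\,\nabla\Phi(y^j)\cdot x^j-\tfrac12\delta^2k^2\Gamma.$$

Set $A_j=(1-\delta)^{N-j}\Phi(y^j)$ for $j<N$, and $A_N=\Phi(y^N)$. Then $A_0=0$ and
$$A_{j+1}-A_j=c_j\big[\Phi(y^{j+1})-(1-\delta)\Phi(y^j)\big].$$
Combining the last two displays with (10), and using $0\le c_j\le1$, we obtain
$$A_{j+1}-A_j-\delta\,\mathrm{KL}(\nu_j\|\mu)\ \ge\ \delta\Big[c_j\,\mathbb E_pF-\mathrm{KL}(p\|\mu)-2k\eta-\tfrac12\delta k^2\Gamma\Big].$$

Sum over $j$. Since $\delta\sum_jc_j=1-(1-\delta)^N\ge1-1/e$, the choice of $N$ and $\eta$ yields
$$P\ge(1-1/e)\,\mathbb E_pF-\mathrm{KL}(p\|\mu)-\varepsilon/2.$$
Maximizing over $p$ and using (1) gives $P\ge\log Z(1-1/e)-\varepsilon/2$.

**Step II: merging the tilts.** Write $y=y^N$. The mixture $\bar\nu=\delta\sum_j\nu_j$ has marginals $y$ and the same support as $\mu$. So $y$ lies in the relative interior of the base polytope. Every such point is the marginal vector of some tilt $\nu$ of $\mu$ [26, Theorem 3.3].

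The function $\log(\nu/\mu)$ is affine in the indicator vector of $B$. It therefore has the same mean under $\nu$ and $\bar\nu$, which gives
$$\mathrm{KL}(\nu\|\mu)=\mathrm{KL}(\bar\nu\|\mu)-\mathrm{KL}(\bar\nu\|\nu)\le\delta\sum_j\mathrm{KL}(\nu_j\|\mu).$$
The last step uses convexity of the divergence. Consequently,

$$P\le\Phi(y)-\mathrm{KL}(\nu\|\mu). \tag{11}$$

Also $\Phi(y)\le f_{\rm mt}(y)$, because $1-e^{-y_i}\le y_i$ and $F$ is monotone.

**Step III: cases (a) and (b).** By (11), it suffices to show that $\mathbb E_\nu F\ge\Phi(y)$.

In case (a), $\nu$ is strongly Rayleigh and hence negatively associated. Under negative association, the expectation of a submodular function is at least its expectation under the product distribution with the same marginals [12]. So $\mathbb E_\nu F\ge f_{\rm mt}(y)\ge\Phi(y)$.

In case (b), concavity of $\log g_\nu$ at the all-ones vector gives $\log g_\nu(z)\le\sum_iy_i(z_i-1)$. Letting $z$ tend to the indicator of $V\setminus T$, we obtain
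$$\Pr_\nu[B\cap T=\emptyset]\le e^{-y(T)}=\Pr[R_y\cap T=\emptyset].$$
Summing over the terms of $F$ gives $\mathbb E_\nu F\ge\Phi(y)$.

In both cases, the estimate of $P$ from Section 4.2 solves (P) with $\alpha=1-1/e$.

**Step IV: general energies on matroids.** Let $\mu$ be a tilt of the uniform distribution on the bases. Randomized swap rounding [11] yields a distribution $q$ on the bases with marginals $y$ such that
$$\mathbb E_qF\ge f_{\rm mt}(y),\qquad \Pr_q[T\subseteq B]\le y^T\quad\text{for all }T.$$
Taking $T$ to be a basis shows that the Shannon entropy satisfies $H(q)\ge\sum_iy_i\log(1/y_i)$.

Subadditivity of entropy, together with $(1-t)\log\frac1{1-t}\le t$, gives
$$H(\nu)\le\sum_iy_i\log(1/y_i)+k\le H(q)+k.$$
On the bases, $\log\mu$ is affine in the indicator vector, and $q$ and $\nu$ have the same marginals. Therefore
$$\mathrm{KL}(q\|\mu)-\mathrm{KL}(\nu\|\mu)=H(\nu)-H(q)\le k.$$
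Together with (11), this gives $P\le\mathrm{ELBO}(q)+k\le\log Z(1)+k$. ∎
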